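# A SHORT PROOF OF THE SHAPIRO–WARDI CONVERGENCE THEOREM

Claude

*Autonomous unpublished manuscript*

This paper considers descent algorithms in which the function to be minimized is replaced, at successive iterations, by the terms of a convergent sequence of approximations. Shapiro and Wardi showed that if the algorithm mapping is closed at the limiting function, the iterates stay in a compact subset of the domain, and a condition on the solution set and a level set holds, then the upper limit of a continuous descent function along the iterates is at most its supremum over the solution set. We prove this in a few lines, from one subsequence of pairs of consecutive iterates and without the last condition.

The argument also shows that the upper limit is attained at an accumulation point belonging to the solution set. Under the same assumptions, so is every number between the lower and upper limits.

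*Key words.* Descent algorithms, Zangwill's theorem, closed mappings, simulation-based optimization.

## 1. Introduction

This paper gives a short proof of the main result of Shapiro and Wardi (1996, Theorem 2.1). That result concerns iterations of the form

$$\theta_{n+1}\in\mathcal A(f_n,\theta_n),\tag{1.1}$$

where $\mathcal A$ is a point-to-set mapping and the functions $f_n$ converge to a limiting function $f$. Such iterations arise when $f$ is an expected value and $f_n$ is a Monte Carlo estimate of it.

The case $f_n\equiv f$ is covered by the theorem of Zangwill (1969); see Neath (2012, Theorem 3) for an exposition in the context of the EM algorithm. There the descent function is monotone along the iterates, and the proof starts from the convergence of its values. In (1.1) descent is assumed for $f$ alone, so these values need not be monotone, or even convergent. Shapiro and Wardi overcome this by trapping the iterates in a level set. They show that some accumulation point is a solution, that late iterates cannot jump across a thin band of levels, and that late iterates cannot ascend from within the band. Each step is an argument by contradiction with its own subsequences, and an induction combines the three.

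Related results have since been obtained by other routes. Fort and Moulines (2003) treat perturbed iterations of a single-valued mapping with a Lyapunov function. Hirsch, Smith and Zhao (2001), Benaïm, Hofbauer and Sorin (2005) and Goebel and Teel (2026) establish invariance and chain transitivity of limit sets for asymptotically autonomous systems, perturbed differential inclusions and hybrid systems, respectively. Lyapunov functions can then be studied on those sets.

Our proof selects iterates along which the descent function tends to its upper limit, and examines their *predecessors*. In the limit the predecessors cannot lie higher. The limiting step therefore fails to descend, and so it starts at a solution. No level sets, tolerances, induction or preliminary results on limit sets are needed.

Stepping backward from an upper limit is not a new device. It underlies the method of full limiting sequences for difference equations (Karakostas, 1993), and it is a one-step instance of the backward invariance of limit sets, treated in the dynamical systems papers cited above. Passing to the limit along consecutive iterates goes back to Zangwill and is also used by Shapiro and Wardi. The contribution here is the observation that one backward step proves their whole theorem and makes one of its assumptions unnecessary. We are not aware of an earlier proof of the theorem along these lines.

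Section 2 contains the definitions and the complete proof. Section 3 extends the argument to the other limiting values of the descent function. Two examples are given in §4, and §5 concludes.

## 2. Convergence of descent algorithms

We use the framework of Shapiro and Wardi (1996). Let $\Theta\subset\mathbb R^m$, let $\mathcal Z$ be a normed space of real-valued functions on $\Theta$, and let $\mathcal A:\mathcal Z\times\Theta\to2^{\mathbb R^m}$. Fix a function $f\in\mathcal Z$ and a set $S\subset\Theta$, called the solution set.

**DEFINITION 2.1.** The mapping $\mathcal A$ is *closed at* $(f,\theta)\in\mathcal Z\times\Theta$ if $\xi\in\mathcal A(f,\theta)$ whenever $(\phi_k,\eta_k)\to(f,\theta)$ in $\mathcal Z\times\Theta$, $\xi_k\in\mathcal A(\phi_k,\eta_k)$ and $\xi_k\to\xi$. It is *closed at* $f$ if this holds for all $\theta\in\Theta$.

**DEFINITION 2.2.** A continuous real-valued function $\Delta=\Delta_f$ is a *descent function* for $\mathcal A$, with respect to $f$ and $S$, if for all $\theta\in\Theta$ and $\xi\in\mathcal A(f,\theta)$,

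$$\Delta(\xi)\le\Delta(\theta),\quad\text{with strict inequality if }\theta\notin S.\tag{2.1}$$

**THEOREM 2.1.** *Let $\Delta$ be a descent function for $\mathcal A$ with respect to $f$ and $S$, let $f_n\to f$ in $\mathcal Z$, and let $\{\theta_n\}$ satisfy (1.1). Suppose that:*

(i) *The sequence $\{\theta_n\}$ is contained in a compact set $K\subset\Theta$.*

(ii) *The mapping $\mathcal A$ is closed at $f$.*

*Then $\{\theta_n\}$ has an accumulation point $\theta^*\in S$ with $\Delta(\theta^*)=\limsup_{n\to\infty}\Delta(\theta_n)$. In particular,*

$$\limsup_{n\to\infty}\Delta(\theta_n)\le\sup_{\theta\in S}\Delta(\theta).\tag{2.2}$$

**PROOF.** Put $\ell=\limsup_{n\to\infty}\Delta(\theta_n)$, and choose indices $n(k)\to\infty$ with $\Delta(\theta_{n(k)+1})\to\ell$. By (i) we may assume that $(\theta_{n(k)},\theta_{n(k)+1})$ converges to some $(\theta^*,\xi)\in K\times K$. Since $f_{n(k)}\to f$, (1.1) and (ii) give $\xi\in\mathcal A(f,\theta^*)$. Hence

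$$\ell=\Delta(\xi)\le\Delta(\theta^*)=\lim_{k\to\infty}\Delta(\theta_{n(k)})\le\ell,$$

where the equalities hold by continuity, the first inequality by (2.1), and the second by the definition of $\ell$. Thus $\Delta(\xi)=\Delta(\theta^*)=\ell$, and (2.1) forces $\theta^*\in S$. $\square$

**REMARKS.** (a). Inequality (2.2) is the conclusion of Theorem 2.1 of Shapiro and Wardi (1996). Their hypotheses are those above, together with the following one:

> (L) The set $S$ is closed and, for some $M>\sup_{\theta\in S}\Delta(\theta)$, the level set $\{\theta:\Delta(\theta)\le M\}$ is a compact subset of $\Theta$.

We have therefore proved their theorem in full, and shown that (L) can be deleted.

(b). The norm of $\mathcal Z$ and the dimension of $\Theta$ play no role. The proof is unchanged if $\mathcal Z$ is an arbitrary metric space, for instance a class of convex functions with the uniform metric, and $\Theta$ is a subset of another metric space.

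(c). If $f_n$ and $\theta_n$ are random, the theorem applies to each sample path. When $f_n\to f$, (1.1) and (i) hold with probability one, and the remaining assumptions are in force, (2.2) holds with probability one. The set $K$ may depend on the sample path.

## 3. Limiting values of the descent function

Nothing in this section is needed for Theorem 2.1. We show that its proof also identifies all limiting values of $\Delta(\theta_n)$, and gives the convergence to $S$ required in applications. Let $\Gamma$ be the set of accumulation points of $\{\theta_n\}$, and write

$$a_n=\Delta(\theta_n),\qquad\ell_-=\liminf_{n\to\infty}a_n,\qquad\ell_+=\limsup_{n\to\infty}a_n.$$

Under assumption (i) both limits are finite.

**THEOREM 3.1.** *Under the assumptions of Theorem 2.1,*

$$\Delta(\Gamma\cap S)=[\ell_-,\ell_+].$$

**PROOF.** By continuity, $\Delta(\Gamma)\subset[\ell_-,\ell_+]$. Conversely, let $c\in[\ell_-,\ell_+]$. We claim that there are indices $n(k)\to\infty$ such that

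$$\limsup_{k\to\infty}a_{n(k)}\le c\le\liminf_{k\to\infty}a_{n(k)+1}.\tag{3.1}$$

If $c=\ell_+$, choose them so that $a_{n(k)+1}\to c$. If $c=\ell_-$, choose them so that $a_{n(k)}\to c$. Otherwise $a_n$ is infinitely often below $c$ and infinitely often above $c$. Then $a_n\le c<a_{n+1}$ for infinitely many $n$, and we take these indices.

Passing to a subsequence, let $(\theta_{n(k)},\theta_{n(k)+1})\to(\theta^*,\xi)\in K\times K$. Closedness gives $\xi\in\mathcal A(f,\theta^*)$. By (3.1) and (2.1),

$$c\le\Delta(\xi)\le\Delta(\theta^*)\le c.$$

Hence $\Delta(\theta^*)=\Delta(\xi)=c$, and (2.1) shows that $\theta^*\in\Gamma\cap S$. $\square$

**COROLLARY 3.1.** *Suppose that the assumptions of Theorem 2.1 hold and that $\Delta(S\cap K)$ contains no interval of positive length. Then $\Delta(\theta_n)$ converges, $\Gamma\subset S$, and $\operatorname{dist}(\theta_n,S)\to0$.*

**PROOF.** Since $\Gamma\subset K$, Theorem 3.1 gives $\ell_-=\ell_+$. For $\theta^*\in\Gamma$, choose $n(k)\to\infty$ with $(\theta_{n(k)},\theta_{n(k)+1})\to(\theta^*,\xi)\in K\times K$. Then $\xi\in\mathcal A(f,\theta^*)$ and $\Delta(\xi)=\Delta(\theta^*)=\ell_+$, so $\theta^*\in S$ by (2.1). Thus $\Gamma\subset S$. Every subsequence of $\{\theta_n\}$ now has a further subsequence converging to a point of $S$, which proves the last assertion. $\square$

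**REMARK.** The corollary includes the case where $\Delta$ is constant on $S$, stated by Shapiro and Wardi in Remark (a) following their theorem. The condition that the stationary values contain no interval is well known. Analogous conclusions under it appear in Fort and Moulines (2003) and in Benaïm, Hofbauer and Sorin (2005, Proposition 3.27).

## 4. Examples

In both examples $\Theta=\mathbb R$, the space $\mathcal Z$ consists of the constant functions and is identified with $\mathbb R$, $f=0$, and $\Delta(\theta)=|\theta|$. Condition (L) holds in both, with $M=2$.

The first example shows that the assumptions of Theorem 2.1 imply neither convergence of $\Delta(\theta_n)$ nor $\Gamma\subset S$. The extra condition in Corollary 3.1 therefore cannot be omitted.

**EXAMPLE 4.1.** Let $S=[0,1]$, and let $\xi\in\mathcal A(\phi,\theta)$ mean that $(\phi,\theta,\xi)$ belongs to

$$\{\xi=0\}\ \cup\ \{0\le\theta\le1,\ \xi=\theta+\phi\}\ \cup\ \{\theta=1,\ \xi=-1\}.$$

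This subset of $\mathbb R^3$ is closed, so $\mathcal A$ is closed at $f$. For $\phi=0$ no step increases $|\theta|$, and every step from outside $S$ leads to $0$. Hence (2.1) holds. Form $\{\theta_n\}$ by concatenating the blocks

$$0,\ \tfrac1k,\ \tfrac2k,\ \dots,\ 1,\ -1,\qquad k=1,2,\dots,$$

and let $f_n=1/k$ throughout the $k$th block. Then $f_n\to0$, and (1.1) and (i) hold. Here $[\ell_-,\ell_+]=[0,1]$, and $-1\in\Gamma\setminus S$.

Zangwill's theorem requires closedness only outside $S$. The second example shows that this is not enough for (1.1).

**EXAMPLE 4.2.** Let $S=\{0\}$. Put $\mathcal A(\phi,\theta)=\{1\}$ if $\theta=0$ and $\phi\ne0$, and $\mathcal A(\phi,\theta)=\{0\}$ otherwise. Then (2.1) holds, and $\mathcal A$ is closed at $(f,\theta)$ for every $\theta\notin S$. With $f_n=1/n$, the bounded sequence $0,1,0,1,\dots$ satisfies (1.1) but violates (2.2).

## 5. Conclusions

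The Shapiro–Wardi theorem follows from one passage to the limit along consecutive iterates, provided the subsequence is chosen by the values at the later iterate of each pair. Besides the convergence $f_n\to f$, the proof uses only compactness of the set containing the iterates, closedness of the mapping at $f$, and a continuous descent function. Under these assumptions the same argument shows that the values of the descent function at stationary accumulation points fill the interval between its lower and upper limits.

## References

Benaïm, M., J. Hofbauer, S. Sorin (2005). Stochastic approximations and differential inclusions. *SIAM J. Control Optim.* **44** 328–348.

Fort, G., E. Moulines (2003). Convergence of the Monte Carlo expectation maximization for curved exponential families. *Ann. Statist.* **31** 1220–1259.

Goebel, R. K., A. R. Teel (2026). Chain transitivity in generalized hybrid dynamics with application to simulation and stochastic approximation of hybrid systems. arXiv:2604.08807.

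Hirsch, M. W., H. L. Smith, X.-Q. Zhao (2001). Chain transitivity, attractivity, and strong repellors for semidynamical systems. *J. Dynam. Differential Equations* **13** 107–131.

Karakostas, G. (1993). Convergence of a difference equation via the full limiting sequences method. *Differential Equations Dynam. Systems* **1** 289–294.

Neath, R. C. (2012). On convergence properties of the Monte Carlo EM algorithm. arXiv:1206.4768.

Shapiro, A., Y. Wardi (1996). Convergence analysis of stochastic algorithms. *Math. Oper. Res.* **21** 615–628.

Zangwill, W. I. (1969). *Nonlinear Programming: A Unified Approach*, Prentice-Hall, Englewood Cliffs, NJ.
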